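\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\err}{\mathrm{Error}}
\newcommand{\stb}{\mathrm{stb}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\del}{\backslash}

\begin{document}

\title{\bf A Short Proof of Coverage for Minipatch LOCO Inference
via One Mean-Square Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minipatch ensembles provide confidence intervals for leave-one-covariate-out
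(LOCO) feature importance with no held-out data. Gan, Zheng and Allen showed
that these intervals have asymptotically exact coverage. They apply limit
theorems for cross-validation to an idealized ensemble, and then transfer the
estimate, the target and the variance back to the real one. We give a short,
self-contained proof under the same assumptions. It needs a single fact about
minipatches: at a fresh test point, every score involved in the procedure is
close in mean square to one common score. Exchanging the test point with a
training point turns this fact into both asymptotic normality and variance
consistency. No cross-validation theorem or exponential concentration
inequality is invoked. The argument also covers the buffered intervals, and
it allows fewer and larger minipatches.
\end{abstract}

\section{Introduction}\label{sec:intro}
A feature importance score is hard to act on unless it comes with a measure of
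uncertainty. For LOCO importance, the increase in test error when a model is
trained without a feature, \citet{lei2018} obtain confidence intervals by
setting part of the data aside. The LOCO-MP method of \citet{gan2022} keeps all
of the data for training. It averages base models fitted to random subsets of
rows and columns, and scores each observation with the models that never saw
it. These scores are dependent. The main theorem of \citet[Theorem 2]{gan2022}
says that the usual normal interval built from them nevertheless has
asymptotically exact coverage.

Related theory falls into two groups. The first builds on LOCO-MP, extending it
to interactions \citep{little2025} and adaptive sampling \citep{cheng2026}, or
relating it to population importance \citep{zhao2026}. The second concerns
cross-validation of stable algorithms. It includes second-moment bounds
\citep{bousquet2002,kumar2013,zou2026} and central limit theorems
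\citep{austern2020,bayle2020,lei2025}.

The proof closest to ours is the original one, which joins the two groups. It
applies Theorems 2 and 5 of \citet{bayle2020} to the average of \emph{all}
minipatches on $N-1$ observations. The theorem, however, is about $K$ random
minipatches, and its target and variance refer to $N$ observations. Closing
these gaps takes four error terms, one of which is split into four more. It also
takes separate stability estimates for deleting and for replacing an
observation, Hoeffding's inequality with a union bound, and a three-step
comparison of variances. Substituting a later central limit theorem, such as
\citet[Theorem 4.3]{lei2025}, leaves the same gaps to close.

\paragraph{Contribution and Organization}
We work directly with the scores that the algorithm computes. At a fresh test
point, a bias--variance calculation puts each of them within a distance $\delta$
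of one score $f$, that of the complete ensemble on all $N$ observations. The
$i$th computed score does not depend on observation $i$, so {\em this
approximation bound is already a stability bound for $f$}. The same number
$\delta$ therefore controls the Monte Carlo error, the change of sample size and
the dependence between scores.

The individual tools are familiar, and we prove them where they are used.
Exchanging a test point with a training point is standard in stability theory
\citep{bousquet2002}. Bounding cross terms by one-point perturbations, and
diagonal terms by the inequality of \citet{efron1981}, is the mechanism behind
\citet{kumar2013} and \citet{bayle2020}; a delete-one form of the cross-term
bound appears in \citet[Section 2.3]{zou2026}. Our coupling of subsamples is
essentially that of \citet{gan2022}, and the binomial count of retained
subsamples appears in \citet{kim2020}. Our contribution is the reduction of the
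whole theorem to one estimate.

Section~\ref{sec:methods} recalls the procedure, and Section~\ref{sec:coverage}
states the theorem and two corollaries. The complete proof of the theorem is in
Appendices~\ref{sec:proof_main}--\ref{sec:proof_linear}.

\section{The Minipatch LOCO Procedure}\label{sec:methods}
Let $Z_i=(X_i,Y_i)\in\bR^M\times\bR$, $0\le i\le N$, be i.i.d. The training data
are $Z_1,\dots,Z_N$, and $Z_0$ is a test point. Fix a feature
$j\in[M]=\{1,\dots,M\}$.

\paragraph{Background: the ensemble.}
A minipatch is a pair $(I,F)$ with $I\subset[N]$ of size $n$ and $F\subset[M]$
of size $m$. A base learner maps the unordered sample
$\{(X_{i,F},Y_i)\}_{i\in I}$ to an $\bR^d$-valued predictor $\mu_{I,F}$ that
reads only the features in $F$. The fitted model is
$\mu=K^{-1}\sum_{k=1}^K\mu_{I_k,F_k}$, where the $(I_k,F_k)$ are i.i.d.\ uniform
minipatches. The reduced model $\mu_{\del j}$ is formed in the same way from $K$
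uniform minipatches with $j\notin F$. We write $\omega$ for all of these draws,
which are independent of $\bZ=(Z_0,\dots,Z_N)$.

\paragraph{Background: the target.}
For an error function $\err$, the importance of feature $j$ to the fitted model
is
\[
\Delta_j=\bE\big[\err(Y_0,\mu_{\del j}(X_0))-\err(Y_0,\mu(X_0))
\,\big|\,Z_1,\dots,Z_N,\omega\big].
\]

\paragraph{Background: the interval.}
Let $\mu_{-i}$ be the average of the $\mu_{I_k,F_k}$ with $i\notin I_k$, and let
$\mu_{-i}^{-j}$ be the average of those with $i\notin I_k$ and $j\notin F_k$. We
set an empty average to $0$; we will see that this choice is immaterial. Define
\[
\hat\Delta_j(Z_i)=\err(Y_i,\mu_{-i}^{-j}(X_i))-\err(Y_i,\mu_{-i}(X_i)),
\qquad i\in[N].
\]
Let $\bar\Delta_j$ and $\hat\sigma_j$ be the sample mean and sample standard
deviation of these scores, and let $z_{\alpha/2}$ be the upper $\alpha/2$ normal
quantile. The LOCO-MP interval is
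\[
\hat\bC_j=\big[\bar\Delta_j-z_{\alpha/2}\hat\sigma_j/\sqrt N,\
\bar\Delta_j+z_{\alpha/2}\hat\sigma_j/\sqrt N\big].
\]

\section{Coverage of the Intervals}\label{sec:coverage}
\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm. Let $\mu^*$ be the average of
$\mu_{I,F}$ over all minipatches, and $\mu^*_{\del j}$ the average over all those
with $j\notin F$. Put
\[
h_j(Z_0)=\bE\big[\err(Y_0,\mu^*_{\del j}(X_0))-\err(Y_0,\mu^*(X_0))
\,\big|\,Z_0\big],\qquad \sigma_j^2=\mathrm{Var}\,h_j(Z_0).
\]
Limits are taken as $N\to\infty$, and $a\gg b$ means $b=o(a)$. Everything may
depend on $N$ except the constants $\alpha$, $\gamma$, $c$ and $C$.

\subsection{The Main Guarantee}
We keep the stability notion and the numbering of assumptions of
\citet{gan2022}.

\begin{definition}[Stability of the base learner]\label{def:stb}
Let $I,I'\subset[N]$ have size $n$ and share $n-1$ elements, and let $F$ be a
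uniform $m$-subset of $[M]$. Set
$\stb(m,n)=\bE|\mu_{I,F}(X_0)-\mu_{I',F}(X_0)|^2$.
\end{definition}

\begin{assumption}[Lipschitz error]\label{a:lip}
$|\err(y,a)-\err(y,b)|\le L|a-b|$ for all $y\in\bR$ and $a,b\in\bR^d$.
\end{assumption}

\begin{assumption}[Second moment of predictions]\label{a:bdd}
$\bE|\mu_{I,F}(X_0)|^2\le CB^2$ for a uniform minipatch $(I,F)$.
\end{assumption}
\noindent The original assumption is stronger: it imposes this bound
conditionally on the training data, and adds a bound at the training points.

\begin{assumption}[Size of minipatches]\label{a:size}
$n/N\le\gamma$ and $m/M\le\gamma$ for some $\gamma\in(0,1)$, and
$n^2\stb(m,n)=o(\sigma_j^2N/L^2)$.
\end{assumption}

\begin{assumption}[Size of the ensemble]\label{a:number}
$K\gg(L^2B^2N/\sigma_j^2+1)\log N$.
\end{assumption}

\begin{assumption}[Third moment]\label{a:third}
$\sigma_j>0$ and $\bE|h_j(Z_0)-\bE h_j(Z_0)|^3\le C\sigma_j^3$.
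\end{assumption}
\noindent This is the form in which \citet{gan2022} use the condition, although
they print it without the absolute value.\footnote{The absolute value is needed.
Take $Y=0$, absolute error, $M=2$, $m=j=1$ and $n=\lfloor N/2\rfloor$. Let
feature 1 be uniform on $(0,1)$, let feature 2 equal $1$, and let every base
model be $x\mapsto\ind(x<n^{-2})$. For large $K$,
Assumptions~\ref{a:lip}--\ref{a:number} hold and the signed third moment is
negative. Yet $\hat\bC_1=\{0\}$ and $\Delta_1<0$ with probability tending to
one.}

\begin{theorem}[Coverage; \citealp{gan2022}]\label{thm:main}
Under Assumptions~\ref{a:lip}--\ref{a:third},
\[
\frac{\sqrt N(\bar\Delta_j-\Delta_j)}{\sigma_j}\overset{d}{\to}\mathcal N(0,1),
\qquad \frac{\hat\sigma_j}{\sigma_j}\overset{p}{\to}1,
\qquad \bP(\Delta_j\in\hat\bC_j)\to1-\alpha.
\]
\end{theorem}

The proof shows that $\bar\Delta_j-\Delta_j$ and $\hat\sigma_j/\sqrt N$ differ
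from their counterparts for i.i.d.\ scores by $O_p(\delta)$, where
\begin{equation}\label{eq:delta}
\delta=\frac{2L}{q}\bigg(\frac nN\sqrt{\stb(m,n)}+B\sqrt{\frac{2C}{K}}\bigg),
\qquad q=(1-\gamma)^2.
\end{equation}
Assumptions~\ref{a:size} and~\ref{a:number} give $\delta=o(\sigma_j/\sqrt N)$.
In fact, the weaker condition $K\gg L^2B^2N/\sigma_j^2+\log N$ can replace
Assumption~\ref{a:number} throughout.

\subsection{Buffered Intervals and Larger Minipatches}
The same expansion recovers Theorem 3 of \citet{gan2022}, which places no lower
bound on the size of $\sigma_j$.

\begin{cor}[Buffered intervals]\label{cor:buffer}
Let Assumptions~\ref{a:lip}, \ref{a:bdd} and~\ref{a:third} hold, with
$n/N,m/M\le\gamma<1$. Suppose that, for some $c>0$,
\[
\epsilon(N)\ge\frac{cLn\sqrt{\stb(m,n)}}{N}\log N,\qquad
K\gg\frac{B^2N^2}{n^2\stb(m,n)\log N}+\log N.
\]
Then the interval
$\bar\Delta_j\pm z_{\alpha/2}\max\{\hat\sigma_j/\sqrt N,\epsilon(N)\}$ contains
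$\Delta_j$ with probability at least $1-\alpha-o(1)$.
\end{cor}

For a base learner with no known stability, \citet[Remark 1]{gan2022} take
$n=o(\sigma_j\sqrt N/(LB))$. Replacing one inequality in our proof by the
stability bound for bagging of \citet{soloff2024} squares this range.

\begin{cor}[Arbitrary base learners]\label{cor:large}
Theorem~\ref{thm:main} remains true if the condition on $\stb(m,n)$ in
Assumption~\ref{a:size} is replaced by $n=o(\sigma_j^2N/(L^2B^2))$.
\end{cor}
\noindent When $\sigma_j/(LB)$ is bounded away from zero, this allows any
$n=o(N)$, including the choice $n=N^{0.8}$ in the experiments of
\citet{gan2022}.

\section{Discussion}
The proof is short because it compares everything with one random variable. It
never forms a cross-validation statistic for the idealized ensemble, so there is
no second target, influence function or variance at sample size $N-1$.
Conditioning on the retained minipatches removes the need for the random
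denominators to concentrate. Variance consistency is a triangle inequality
applied to the remainders that also give normality.

Minipatches enter only through Lemma~\ref{lem:approx}, so another randomized
leave-one-out scheme can be treated by proving that one bound for it. We have
not revisited the results of \citet{gan2022} on tuning the minipatch size or on
linear models.

\appendix
\section{Proofs}\label{sec:proofs}
\paragraph{Notations:}
Write $\|W\|=(\bE|W|^2)^{1/2}$, where the expectation is over both $\bZ$ and
$\omega$. A bar over a variable indexed by $i$ denotes its average over
$i\in[N]$. For two predictors, let
$S(\nu',\nu)=\err(Y_0,\nu'(X_0))-\err(Y_0,\nu(X_0))$. We use the following scores
at the test point:
\[
f=S(\mu^*_{\del j},\mu^*),\qquad f_0=S(\mu_{\del j},\mu),\qquad
f_i=S(\mu_{-i}^{-j},\mu_{-i})\quad(i\in[N]).
\]
They are square integrable by Assumptions~\ref{a:lip} and~\ref{a:bdd}. Note that
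$f$ does not involve $\omega$, and that $f_i$ does not involve $Z_i$ for
$i\in[N]$. Finally, define $\xi_i$ and $r_i$ by
\begin{equation}\label{eq:decomp}
\xi_i=h_j(Z_i)-\bE h_j(Z_i),\qquad \hat\Delta_j(Z_i)-\Delta_j=\xi_i+r_i.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}
We use two finite-sample lemmas, proved in the next two subsections.

\begin{lem}\label{lem:approx}
Let Assumptions~\ref{a:lip} and~\ref{a:bdd} hold, with $n/N,m/M\le\gamma<1$.
Then $\|f_i-f\|\le\delta$ for $0\le i\le N$, where $\delta$ is given by
\eqref{eq:delta}.
\end{lem}

\begin{lem}\label{lem:linear}
Let $\delta$ be any number such that $\|f_i-f\|\le\delta$ for $0\le i\le N$.
Then $\|\bar r\|\le5\delta$, and $\|r_i\|\le4\sqrt N\delta$ for every $i\in[N]$.
\end{lem}

Write $\sd(a)=\{\sum_i(a_i-\bar a)^2/(N-1)\}^{1/2}$ for $a\in\bR^N$. The $\xi_i$
are i.i.d.\ and centered, with variance $\sigma_j^2$ and
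$\bE|\xi_i|^3\le C\sigma_j^3$. Hence
\begin{equation}\label{eq:iid}
\sqrt N\bar\xi/\sigma_j\overset{d}{\to}\mathcal N(0,1),\qquad
\sd(\xi)/\sigma_j\overset{p}{\to}1.
\end{equation}
The first limit is Lyapunov's central limit theorem. The second is the weak law
of large numbers: we have $\|\bar\xi\|=\sigma_j/\sqrt N$, and truncating
$V_i=\xi_i^2/\sigma_j^2$ at $N$ gives
$\bE|\bar V-1|\le\sqrt C N^{-1/4}+2CN^{-1/2}$.

Since $\sd$ is a seminorm that vanishes on constant vectors, \eqref{eq:decomp}
gives $|\hat\sigma_j-\sd(\xi)|\le\sd(r)$. By the two lemmas,
$\|\bar r\|\le5\delta$ and
$\bE\,\sd(r)^2\le\sum_i\|r_i\|^2/(N-1)\le32N\delta^2$. Thus
\begin{equation}\label{eq:expansion}
\bar\Delta_j-\Delta_j=\bar\xi+O_p(\delta),\qquad
\hat\sigma_j=\sd(\xi)+O_p(\sqrt N\delta).
\end{equation}
As $\sqrt N\delta=o(\sigma_j)$, the first two claims follow from \eqref{eq:iid}
and \eqref{eq:expansion}, and the third follows by Slutsky's theorem. An empty
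average occurs with probability at most $N(1-q)^K$. This tends to zero because
$K\gg\log N$, so the limits hold under any convention for empty averages.\qed

\subsection{Proof of Lemma~\ref{lem:approx}}\label{sec:proof_approx}
All predictors here are evaluated at $X_0$. Let $\nu$ be one of $\mu$,
$\mu_{-i}$, $\mu_{\del j}$, $\mu_{-i}^{-j}$. Put $\nu^*=\mu^*$ in the first two
cases and $\nu^*=\mu^*_{\del j}$ in the last two. By Assumption~\ref{a:lip}, it
suffices to show that $\|\nu-\nu^*\|\le\delta/(2L)$. Let $\cA$ be the set of
minipatches that $\nu$ is allowed to use; it contains at least a fraction $q$ of
all minipatches. Let $\nu^{\cA}$ and $v$ be the averages over $\cA$ of
$\mu_{I,F}$ and $|\mu_{I,F}|^2$, respectively. Then $\bE v\le CB^2/q$.

\paragraph{Bounding the variance.}
The predictor $\nu$ retains $T\sim\mathrm{Binomial}(K,p)$ of its $K$ draws, where
$q\le p\le1$. Given $\bZ$ and the set of retained indices, the retained
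minipatches are i.i.d.\ uniform on $\cA$. So the conditional mean of
$|\nu-\nu^{\cA}|^2$ is at most $v/T$ if $T\ge1$, and equals $|\nu^{\cA}|^2\le v$
if $T=0$. In both cases it is at most $2v/(T+1)$. Since $T$ is independent of
$v$,
\begin{equation}\label{eq:variance}
\|\nu-\nu^{\cA}\|^2\le\frac{2CB^2}{q}\,\bE\frac1{T+1}
=\frac{2CB^2}{q}\cdot\frac{1-(1-p)^{K+1}}{(K+1)p}\le\frac{2CB^2}{q^2K}.
\end{equation}

\paragraph{Bounding the bias.}
If $\nu$ leaves out no observation, then $\nu^{\cA}=\nu^*$. Suppose that it
leaves out observation $i$. Draw $(I,F)$ uniformly from the minipatches averaged
in $\nu^*$. If $i\notin I$, set $I'=I$; otherwise obtain $I'$ from $I$ by
replacing $i$ with a uniform element of $[N]\setminus I$. The law of $I'$ is
invariant under permutations of $[N]\setminus\{i\}$, so $(I',F)$ is uniform on
$\cA$. Therefore
\[
\nu^*-\nu^{\cA}=\frac nN\,\bE\big[\mu_{I,F}-\mu_{I',F}\,\big|\,\bZ,\ i\in I\big].
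\]
Here $F$ ranges over at least a fraction $1-\gamma\ge q^2$ of all $m$-subsets.
Jensen's inequality and Definition~\ref{def:stb} now give
\begin{equation}\label{eq:bias}
\|\nu^{\cA}-\nu^*\|^2\le\frac{n^2\stb(m,n)}{q^2N^2}.
\end{equation}
The square roots of the bounds in \eqref{eq:variance} and \eqref{eq:bias} add up
to $\delta/(2L)$.\qed

\subsection{Proof of Lemma~\ref{lem:linear}}\label{sec:proof_linear}
We view random variables as functions of $(Z_0,\dots,Z_N,\omega)$. Let $E_i$
integrate out $Z_i$, and let $D_i=\mathrm{Id}-E_i$. By independence, these
operators are commuting orthogonal projections on $L^2$. For $i\in[N]$, let
$\tau_i$ exchange the arguments $Z_0$ and $Z_i$. It is an isometry of $L^2$, it
satisfies $\tau_iD_0=D_i\tau_i$, and it commutes with $D_l$ for
$l\notin\{0,i\}$. In this notation,
\[
\hat\Delta_j(Z_i)=\tau_if_i,\qquad \Delta_j=E_0f_0,\qquad
\xi_i=\tau_iD_0\,h_j(Z_0).
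\]

\paragraph{Approximation gives stability.}
Put $u=f-h_j(Z_0)=f-E_1\cdots E_Nf$. For $l\in[N]$, neither $f_l$ nor $h_j(Z_0)$
involves $Z_l$, so $D_lu=D_lf=D_l(f-f_l)$. Moreover, the telescoping sum
$u=\sum_{l=1}^NE_1\cdots E_{l-1}D_lf$ has orthogonal terms, because $E_lD_l=0$.
Hence
\begin{equation}\label{eq:stable}
\|D_lu\|\le\delta\quad(l\in[N]),\qquad \|u\|^2\le N\delta^2.
\end{equation}

\paragraph{Bounding the remainders.}
Let $w_i=\tau_iD_0u$. The variable $E_0f_i$ involves neither $Z_0$ nor $Z_i$, so
$\tau_i$ fixes it, and $\tau_if_i=\tau_iD_0f_i+E_0f_i$. Subtracting
$\Delta_j+\xi_i$ gives
\[
r_i=w_i+\tau_iD_0(f_i-f)+E_0(f_i-f_0),\qquad\text{so that}\qquad
\|r_i-w_i\|\le3\delta.
\]
By \eqref{eq:stable}, $\|w_i\|\le\sqrt N\delta$, which proves the bound on
$\|r_i\|$. For distinct $i,l\in[N]$, we have $D_iw_i=w_i$ and
$\|D_lw_i\|=\|\tau_iD_0D_lu\|\le\delta$. Since $D_i$ and $D_l$ are self-adjoint
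and commute,
\[
\bE[w_iw_l]=\bE[(D_iw_i)(D_lw_l)]=\bE[(D_lw_i)(D_iw_l)]\le\delta^2.
\]
Thus $\|\bar w\|^2\le N^{-2}\{N\cdot N\delta^2+N(N-1)\delta^2\}\le2\delta^2$, and
$\|\bar r\|\le(3+\sqrt2)\delta\le5\delta$.\qed

\subsection{Proofs of Corollaries~\ref{cor:buffer} and~\ref{cor:large}}
\begin{proof}[Proof of Corollary~\ref{cor:buffer}]
Displays \eqref{eq:iid} and \eqref{eq:expansion} still hold, and the hypotheses
give $\delta=o(\epsilon(N))$. Let $s=\max\{\sigma_j/\sqrt N,\epsilon(N)\}$ and
$\hat s=\max\{\hat\sigma_j/\sqrt N,\epsilon(N)\}$. Then
$|\hat s-s|\le|\hat\sigma_j-\sigma_j|/\sqrt N=o_p(s)$. It follows that
\[
|\bar\Delta_j-\Delta_j|/\hat s\le\sqrt N|\bar\xi|/\sigma_j+o_p(1),
\]
and \eqref{eq:iid} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
Only \eqref{eq:bias} needs to change. With $(I,F)$ drawn as in its proof, put
$\rho=n/N$ and $a_i=\ind(i\in I)-\rho$. If $\nu$ leaves out observation $i$, then
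$\nu^*-\nu^{\cA}=\bE[a_i\mu_{I,F}\mid\bZ]/(1-\rho)$. The matrix
$(\bE a_ia_l)_{i,l}$ has diagonal entries $\rho(1-\rho)$ and off-diagonal entries
$-\rho(1-\rho)/(N-1)$, so its largest eigenvalue is
$\lambda=N\rho(1-\rho)/(N-1)$. Bessel's inequality, applied to each coordinate of
$\mu_{I,F}$, gives
\[
\sum_{i=1}^N\big|\bE[a_i\mu_{I,F}\mid\bZ]\big|^2
\le\lambda\,\bE\big[|\mu_{I,F}|^2\mid\bZ\big].
\]
The $N$ terms on the left have the same expectation by symmetry. Therefore
\[
\|\nu^{\cA}-\nu^*\|^2\le\frac{\lambda}{N(1-\rho)^2}\cdot\frac{CB^2}{1-\gamma}
\le\frac{CB^2n}{qN(N-1)}=o\Big(\frac{\sigma_j^2}{L^2N}\Big).
\]
Together with \eqref{eq:variance}, this gives
$\max_i\|f_i-f\|=o(\sigma_j/\sqrt N)$, and the rest of the proof of
Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\end{document}
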